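# Tractable Kernels without Tractable Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernels for molecules and other structured objects are usually defined by a set of patterns, and they are usually proved intractable by exhibiting a pattern that is hard to detect. Horváth, Gärtner, and Wrobel asked whether hard features always make a kernel hard. We show that they do not, even if one may choose the most convenient feature map for the kernel. Unless the counting hierarchy equals PSPACE, there are efficiently computable intersection kernels for which no real feature map, even of exponential dimension, allows efficient evaluation of a single feature. For nonnegative features, such as pattern counts, we prove that tractable features always exist if and only if NEXP has polynomial-size circuits. This remains true if a small constant error is allowed. Without any assumption, we construct a polynomial-time intersection kernel with at most three patterns per object, all of whose nonnegative or boundedly sparse feature maps are uncomputable.

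**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning; F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes

**General Terms:** Algorithms, Theory

**Keywords:** kernel methods, graph kernels, feature maps, computational complexity

## 1. INTRODUCTION

Kernel methods can work in feature spaces that are far too large to write down. In the familiar examples, the obstacle they overcome is the *number* of features. Any one monomial, substring, or labeled walk is easy to evaluate, and the kernel adds up exponentially many of them. When the features themselves are hard, as with subgraphs or simple cycles, the corresponding graph kernels have turned out to be hard as well [14, 18].

In their work on cyclic pattern kernels, Horváth, Gärtner, and Wrobel [18, Section 4.2] left open whether this is a general law. Does the intractability of a single feature imply the intractability of the kernel?

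For a prescribed feature map the answer is trivially negative. If $f$ is any hard function, the pattern sets $\Phi(x)=\{(x,f(x))\}$ are hard to compute, but their intersection kernel just tests equality. This example only reflects a poor choice of features. The substantial question is whether every tractable kernel has *some* tractable features. If so, efficient kernels could always be described as fast summations over easy features.

In this paper, we show that they cannot. Our first result concerns arbitrary real features. We give an intersection kernel with a random parameter that can be evaluated in polynomial time. Unless the counting hierarchy equals PSPACE, no polynomial-size circuit evaluates the features of any of its representations, even with an oracle for counting Hamiltonian cycles (Theorem 3). The bound is tight, in that an oracle for PSPACE always suffices. When the kernel is a black box, we obtain an unconditional exponential bound for individual features (Theorem 6).

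We then turn to nonnegative features, which include all weighted pattern indicators and pattern counts. Here tractable features always exist precisely if NEXP ⊆ P/poly, whether we ask for exact or for approximate representations (Theorem 9). Two further results need no assumption. There is a polynomial-time kernel that has short approximate nonnegative feature vectors, but no polynomial-time algorithm produces any (Theorem 10). There is also one for which such features cannot be computed at all (Theorem 11).

Section 2 fixes the notation and Section 3 reviews related results. Sections 4 and 5 treat real and nonnegative features, respectively. Section 6 lists the remaining problems.

## 2. PRELIMINARIES

We begin with the notions from kernel methods and complexity theory that are used later.

### 2.1 Kernels and Features

**Feature Maps** A *kernel* on a set $\mathcal X$ is a symmetric positive semidefinite function $k:\mathcal X\times\mathcal X\to\mathbb R$. It is an *intersection kernel* if $k(x,y)=|\Phi(x)\cap\Phi(y)|$ for some finite sets $\Phi(x)$ of *patterns*. A *feature map* $\psi$ assigns a square-summable real sequence $(\psi_i(x))_i$ to each object $x$. The functions $\psi_i$ are its *features*. Put $\Gamma(x,y)=\sum_i\psi_i(x)\psi_i(y)$. We say that

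- $\psi$ is *exact* for $k$ if $\Gamma=k$;
- $\psi$ *represents* an integer-valued $k$ if $|\Gamma-k|<1/2$ everywhere;
- $\psi$ is *$\varepsilon$-accurate* for $k$ if $|\Gamma-k|\le\varepsilon\max_z k(z,z)$ everywhere.

**Tractability** Except in Section 5.3, we consider families with one kernel on $\{0,1\}^n$ for each $n$. Lengths not used by a construction carry the zero kernel. A family is *tractable* if its values are integers computed by circuits of size polynomial in $n$. Size counts inputs and wires.

A *feature circuit* takes an object $x$ and the binary name $i$ of a feature, and outputs $\psi_i(x)$ as a signed fixed-point number. A polynomial-size feature circuit can thus describe exponentially many features. Suppose an exact feature map has names of polynomial length and can be evaluated efficiently to polynomially many bits. Then rounding gives polynomial-size feature circuits that represent the kernel. An *$O$-circuit* may also use gates for a language $O$.

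**Graphs** Our objects are strings. A string can be encoded as a labeled path with a marked end, and all other graphs can be given the empty pattern set. Our kernels are therefore also graph kernels that are invariant under isomorphism.

### 2.2 Complexity

The *counting hierarchy* CH is the union of the classes $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\ldots$ It contains the polynomial hierarchy and $\mathrm P^{\#\mathrm P}$, and is contained in PSPACE. The language QBF of true quantified Boolean formulas is PSPACE-complete, so CH = PSPACE would collapse the hierarchy to a finite level. We use four known facts.

**(F1) Limited Independence** If $h$ is a uniformly random polynomial of degree less than $d$ over $\mathbb F_{2^m}$, the first bits of the values $h(v)$ are uniform and $d$-wise independent.

**(F2) Generators** ([4, 23], in the form used in [1].) There are maps $G_r:\{0,1\}^{\lceil\sqrt r\rceil}\to\{0,1\}^r$, computable in space polynomial in $r$, with the following property. If a language $T$ distinguishes the output of $G_r$ from a uniform string with inverse polynomial advantage for all large $r$, then QBF has polynomial-size $T$-circuits.

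**(F3) Checkable Proofs** ([2, 3].) There is a constant $\gamma\in(0,1)$ such that every $L\in\mathrm{NEXP}$ has 3-CNF formulas $\varphi_a$ with the following properties. Variables and clauses have names of length polynomial in $|a|$, and a clause is computable in polynomial time from $a$ and its name. If $a\in L$, then $\varphi_a$ is satisfiable. Otherwise every assignment violates at least a fraction $\gamma$ of the clauses.

**(F4) Easy Witnesses** ([19, 29].) NEXP ⊆ P/poly if and only if NEXP = MA. In that case, for every NEXP verifier, each accepted input has a witness that is the truth table of a polynomial-size circuit.

## 3. RELATED RESULTS ON KERNELS AND FEATURES

The hardness proofs in [14, 18] use the fact that a pattern is itself an object. For example, comparing a graph with a cycle isolates one feature of the cyclic pattern kernel. Later work made this kernel computable on restricted graph classes [17] and compared explicit with implicit computation for particular graph kernels [24]. These results concern a given feature map.

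Random features [26] approximate many kernels by short vectors. Balcan, Blum, and Vempala [5] proved that black-box access to a kernel, without access to the data distribution, does not suffice to construct a useful low-dimensional map. Gil-Fuster, Eisert, and Dunjko [15] raise a related question for quantum embeddings. For kernels that are equivalence relations, producing a pattern amounts to computing a complete invariant, a problem studied in [7, 12]. All these works ask for an entire feature vector. Apart from Theorem 10, our lower bounds apply to the weaker task of evaluating one coordinate.

Recognizing the intersection kernels among explicitly given matrices is NP-hard [8]. Our kernels have exponentially many entries, each of which must be computable without knowing the patterns.

Three ingredients come from other areas. The reduction to acyclicity in Section 4.2 is a succinct version of a result of Cook and McKenzie [10]. Hiding an assignment from all local views, as in Section 5.1, is the idea of zero-knowledge checkable proofs [11, 22, 16]. Our encoding uses replicated secret sharing [25] in the manner of [20]. The waiting strategy of Section 5.3 is standard in computable combinatorics [6].

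## 4. REAL FEATURES

We now construct a kernel whose values depend only on local information, while any feature map for it certifies a global property that is hard to decide.

### 4.1 Kernel Definition

Let $F$ be a simple graph on $V=\{0,1\}^m$ with $m\ge1$, and put $N=2^m$ and $\delta=N^{-3}$. The objects are the ordered pairs of vertices. A pair $(u,v)$ is an *arc*, with tail $u$ and head $v$, if $\{u,v\}$ is an edge. For arcs $e,f$, define

$$
k_F(e,f)=\frac{N^9}{16}\cdot
\begin{cases}
4-4\delta&\text{if } e=f,\\
2&\text{if } e\ne f\text{ have the same tail or the same head},\\
0&\text{if the head of one is the tail of the other},\\
1-2\delta&\text{if they have no common vertex.}
\end{cases}\tag{1}
$$

All other values are zero. The values are integers, and each is determined by two adjacency tests and a comparison of endpoints.

**PROPOSITION 1.** *If $F$ is a forest, then $k_F$ is an intersection kernel.*

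PROOF. Let $d(a,b)$ be the distance in $F$, with $d(a,b)=0$ for vertices in different components. Identify $V$ with $\mathbb F_N$. For each of the $N^6$ polynomials $h$ of degree at most five, let $t_v=\pm1$ according to the first bit of $h(v)$, and put

$$w(h)=N^3+\sum_{\{a,b\}}d(a,b)\,t_at_b .$$

This is a positive integer. Give non-arcs the empty set, and for an arc define

$$\Phi(u,v)=\{(h,j): t_u=1,\ t_v=-1,\ 1\le j\le w(h)\}.$$

Write $E[g]=N^{-9}\sum_h w(h)g(h)$. By (F1), the signs are 6-wise independent for uniform $h$. Hence, for a set $S$ of at most four vertices, $E[\prod_{v\in S}t_v]$ equals $1$ if $S=\emptyset$, equals $\delta d(a,b)$ if $S=\{a,b\}$, and vanishes otherwise.

For $e=(u,v)$, put $s_e=t_u-t_v$ and $p_e=1-t_ut_v$. The indicator of the event $t_u=1$, $t_v=-1$ is $(s_e+p_e)/4$. Terms of odd degree vanish under $E$, so

$$|\Phi(e)\cap\Phi(f)|=\frac{N^9}{16}\bigl(E[s_es_f]+E[p_ep_f]\bigr).$$

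Let $f=(u',v')$. We have $E[t_at_b]=[a=b]+\delta d(a,b)$ and

$$E[p_ep_f]=1-2\delta+E[t_ut_vt_{u'}t_{v'}].$$

If $e$ and $f$ come from different edges, then $u'$ and $v'$ lie on the same side of the edge $\{u,v\}$, or both lie in another component. Thus $d(u,z)-d(v,z)$ is the same for $z=u'$ and $z=v'$, and the distance terms in $E[s_es_f]$ cancel. If the edges share exactly one vertex, their other ends are at distance two. This gives the following values.

| Position of $e$ and $f$ | $E[s_es_f]$ | $E[p_ep_f]$ |
|---|---|---|
| equal | $2-2\delta$ | $2-2\delta$ |
| reverses of each other | $-2+2\delta$ | $2-2\delta$ |
| different edges, same tail or same head | $1$ | $1$ |
| different edges, head meets tail | $-1$ | $1$ |
| disjoint | $0$ | $1-2\delta$ |

The row sums agree with (1). □

**PROPOSITION 2.** *If $F$ contains a cycle, then no feature map represents $k_F$.*

PROOF. Orient a simple cycle of length $\ell$. Let the vector $c$ be $+1$ on its arcs, $-1$ on their reverses, and zero elsewhere. Expand $c^\top k_Fc$ in units of $N^9/16$. An edge paired with itself contributes $8-8\delta$. Paired with either of its two neighbors on the cycle it contributes $-4$, and paired with any other edge it contributes zero. Therefore

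$$c^\top k_Fc=-8\delta\ell\cdot N^9/16=-\ell N^6/2.$$

A representation would give $c^\top\Gamma c\le-\ell N^6/2+2\ell^2<0$, since $3\le\ell\le N$. This is impossible for a Gram matrix. □

### 4.2 Computing the Features: General Case

By these two propositions, a feature circuit for $k_F$ proves that $F$ is acyclic. Such a proof can be checked by counting, whereas acyclicity of an exponentially large graph can express any polynomial-space computation.

**THEOREM 3.** *There are integer-valued functions $k_\theta(x,y)$, with $\theta\in\{0,1\}^r$ and $x,y\in\{0,1\}^{n(r)}$ for an increasing polynomial $n$, that have the following properties.*

*(i) The value $k_\theta(x,y)$ is computable in polynomial time from $\theta,x,y$.*

*(ii) For all but at most $2^{\lceil\sqrt r\rceil}$ of the $2^r$ parameters, $k_\theta$ is an intersection kernel.*

*(iii) Suppose CH ≠ PSPACE, and let $O\in\mathrm{CH}$ and $c\ge1$. For infinitely many $r$, less than a fraction $r^{-c}$ of the functions $k_\theta$ are represented by a feature $O$-circuit of size at most $r^c$.*

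PROOF. Let $\Theta$ consist of the strings $\theta$ outside the range of $G_{|\theta|}$. By (F2), a deterministic polynomial-space machine decides $\Theta$. We equip it with a step counter and assume that its initial configuration is not halting.

Define a graph $F_\theta$ on strings of polynomial length as follows. Join each configuration to its successor, if it has one. Then join one additional vertex $z$ to the initial configuration on $\theta$ and to every rejecting halting configuration. Unused strings are isolated.

The graph $F_\theta-z$ is a forest, since a vertex with the least counter on a cycle would have two successors. Each of its components has exactly one vertex without a successor. Two neighbors of $z$ therefore lie in the same component exactly when the machine rejects $\theta$. So $F_\theta$ is a forest if and only if $\theta\in\Theta$. With $k_\theta=k_{F_\theta}$, statement (i) is immediate and (ii) follows from Proposition 1.

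For (iii), it suffices to consider integers $c$. Let $T$ be the set of all $\theta$ for which some feature $O$-circuit of size at most $|\theta|^c$ represents $k_\theta$. Membership in $T$ says that there exists a circuit such that, for all $x,y$,

$$\Bigl|\sum_i\psi_i(x)\psi_i(y)-k_\theta(x,y)\Bigr|<\tfrac12 .$$

After clearing denominators, the sum is a difference of two $\#\mathrm P^O$ functions. Hence $T\in\mathrm{CH}$. By Proposition 2, $T\subseteq\Theta$, so $T$ contains no output of the generator.

Suppose that $T$ contains at least a fraction $r^{-c}$ of $\{0,1\}^r$ for all large $r$. By (F2), QBF has polynomial-size $T$-circuits. As in [21], we can guess such a circuit and check it universally on all formulas up to the required length. It must evaluate variable-free formulas correctly and respect the expansion of the outermost quantifier. Thus QBF lies in the second level of the polynomial hierarchy relative to $T$, and PSPACE = CH. □

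The next proposition shows that real features are never harder than this.

**PROPOSITION 4.** *Every tractable kernel is represented by feature QBF-circuits of polynomial size.*

PROOF. Let $K$ be the kernel matrix on $\{0,1\}^n$. Let $R\ge\max(1,\operatorname{tr}K)$ be a power of four with polynomially many bits. The Taylor polynomial $q_D$ of degree $D$ for $\sqrt{1-z}$ has error at most $\binom{2D}{D}4^{-D}\le D^{-1/2}$ on $[0,1]$. Take $D=(12R)^2$ and

$$B=\sqrt R\;q_D(I-K/R).$$

Then $B$ is symmetric and $\|B^2-K\|\le3R/\sqrt D=1/4$.

Iterated arithmetic and powers of integer matrices are in uniform NC [9], and hence computable in polylogarithmic space. The instance here has size $2^{\mathrm{poly}(n)}$. Given the circuit for $k$, we can therefore compute polynomially many bits of any entry of $B$ in polynomial space. Polynomially many bits suffice to keep the additional error in $B^2$ below $1/4$. The rounded rows of $B$ are the required feature vectors. □

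**COROLLARY 5.** *The following are equivalent.*

*(a) CH = PSPACE.*

*(b) For some $O\in\mathrm{CH}$, every tractable kernel is represented by polynomial-size feature $O$-circuits.*

*(c) The same holds for every tractable intersection kernel.*

PROOF. Proposition 4 shows that (a) implies (b), and (b) implies (c). Suppose (a) fails, and fix $O\in\mathrm{CH}$. For each large $r$, choose $\theta_r\in\Theta$ of length $r$ for which the smallest representing $O$-circuit is as large as possible. The kernels $k_{\theta_r}$ form a tractable intersection kernel. By Theorem 3, these circuit sizes have no polynomial bound. □

Some assumption is unavoidable for real features. By Proposition 4, a tractable kernel without polynomial-size feature circuits would prove PSPACE ⊄ P/poly.

### 4.3 Individual Features

Theorem 3 concerns one circuit that receives the name of a feature, just as a pattern matcher receives a pattern. The difficulty may then lie in the weights of the features. We now allow a separate circuit and an arbitrary weight for each feature, and show that features still cannot be reduced to the kernel.

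Let $N=2^n$. Let $A$ be a symmetric matrix indexed by $\{0,1\}^n$, with zero diagonal and independent uniform entries $\pm N^{-1/2}$ above it. Put $K=I+A/3$. Call $f\in\mathbb R^N$ *simple* if it is a real multiple of a function computed by a circuit of size at most $N^{0.01}$ with gates for the signs of the entries of $A$.

**THEOREM 6.** *With probability $1-o(1)$, the matrix $K$ is a kernel, and in every exact feature map for $K$ the features that are not simple have total squared norm at least $\operatorname{tr}K/40$.*

PROOF. Three estimates hold with probability $1-o(1)$:

- $\|A\|\le2+o(1)$ by [13], so $K$ is a kernel.
- $\operatorname{tr}A^3=o(N)$, since its second moment is at most six.
- Distinct columns of $A$ have inner product at most $N^{-0.4}$ in absolute value, by Hoeffding's inequality.

Fix a circuit and run it on all $N$ inputs. This reveals at most $N^{1.01}$ pairs of indices and determines a vector $f$. We ignore $f=0$ and normalize to $\|f\|=1$. Let $H$ be the set of indices occurring in at least $N^{0.9}$ revealed pairs, and let $R$ be its complement. Then $|H|\le2N^{0.11}$. Reveal all remaining entries with an index in $H$. Write $A_{RR}=A'+A''$ for the revealed and unrevealed parts, and put $\eta=N^{-0.01}$.

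Consider the matrix martingale that adds each entry newly revealed during the run, provided both its indices have so far occurred in fewer than $N^{0.9}$ revealed pairs. Its final value has $A'$ as a principal submatrix. Its increments have norm at most $\rho=N^{-1/2}$, and its predictable quadratic variation is diagonal with norm at most $v=2N^{-0.1}$. The matrix Freedman inequality [28] gives

$$\Pr[\|A'\|>\eta]\le2N\exp\Bigl(-\frac{\eta^2/2}{v+\rho\eta/3}\Bigr)=e^{-\Omega(N^{0.08})}.$$

Condition on all revealed entries, so that the signs in $A''$ are independent. By Hoeffding's inequality, $|f_R^\top A''f_R|\le\eta$ except with probability $e^{-\Omega(\eta^2N)}$. Put $b=A_{RH}f_H$ and $Z=\|b+A''f_R\|$. Each column of $A''$ has $(1-o(1))N$ unrevealed entries, so

$$\mathbb E Z^2=\|b\|^2+(1-o(1))\|f_R\|^2.$$

A convex $\lambda$-Lipschitz function of independent signs deviates from its median by $u$ with probability at most $4e^{-\Omega(u^2/\lambda^2)}$ [27]. This applies to $Z$ with $\lambda=\sqrt{2/N}$. Hence $Z\ge(\mathbb EZ^2)^{1/2}-\eta$ except with probability $e^{-\Omega(\eta^2N)}$.

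There are $\exp(O(N^{0.01}\log N))$ circuits, so with probability $1-o(1)$ these estimates hold for all of them. Moreover, $\|A_{HH}\|\le|H|/\sqrt N=o(1)$, and the near-orthogonality of the columns gives $\|b\|^2\ge\|f_H\|^2-o(1)$. With $t=\|A_{HR}f_R\|$, we conclude that

$$\|Af\|^2\ge1+t^2-o(1),\qquad f^\top Af\le2t+o(1)\le6t^2+\tfrac16+o(1).$$

Let $W=6(A^2-I)-A+I/6$. Then $f^\top Wf\ge-o(1)\|f\|^2$ uniformly over all simple $f$. For every $f$, we have $f^\top Wf\ge-6\|f\|^2$, because $6z^2-z+1/6>0$ for all real $z$. Since $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=N-1$, an exact feature map satisfies

$$\sum_i\psi_i^\top W\psi_i=\operatorname{tr}(WK)=-N/6+o(N),\qquad \sum_i\|\psi_i\|^2=\operatorname{tr}K=N.$$

The features that are not simple thus have total squared norm at least $N/36-o(N)$. □

## 5. NONNEGATIVE FEATURES

The features of Proposition 4 rely on cancellation between signs. Features that detect or count patterns cannot do so, and for them we obtain stronger lower bounds that also tolerate a constant error.

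### 5.1 Kernel Definition

Consider a satisfiable system of Boolean constraints, each on at most four variables. Write a constraint $C$ as an equation $Q_C(b)=0$ of degree at most four over $\mathbb F_2$. For every variable $v$, add a *home constraint* that involves only $v$ and is always true.

**Shares and Pads** There are nine *parties*. Each bit $b_v$ is written as a sum of 36 *shares* $r_{v,S}$, one for each two-element set $S$ of parties. Party $p$ sees the shares with $p\notin S$. Four such sets cover at most eight parties, so some party sees all factors of any monomial of degree at most four. Assigning each monomial to the first such party gives an identity

$$Q_C=Q_{C,1}+\dots+Q_{C,9},$$

where $Q_{C,p}$ involves only shares seen by $p$. For each constraint we also introduce bits $m_{C,\{p,q\}}$, called *pads*, subject to

$$\sum_{q\ne p}m_{C,\{p,q\}}=Q_{C,p}\qquad(p=1,\dots,9).\tag{2}$$

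A system of this form, with one unknown per edge of a connected graph, is solvable exactly when its right-hand sides sum to zero. The number of solutions then depends only on the graph.

**Objects** A *cell* is a pair $(C,p)$. A *view* of this cell assigns values to the shares of the variables of $C$ seen by $p$ and to the eight pads of $C$ at $p$, subject to the $p$-th equation of (2). A cell has at most $M=2^{119}$ views. Two views are *compatible* if they agree on their common bits. The objects are the pairs of a cell and one of its views, padded to a common length. Other strings receive no patterns.

**Patterns** Fix a satisfying assignment $b$. Choose the shares uniformly subject to their sums being $b$, and then the pads uniformly subject to (2). This takes 35 free bits per variable and 28 per constraint, namely the pads avoiding party 9.

Two cells depend on at most $8\cdot35+2\cdot28=336$ free bits. If the free bits have names of length $\ell$, (F1) lets us generate them from a set $\Omega$ of $2^{336\ell}$ seeds without changing the joint distribution of any two cells. The pattern set of an object consists of the seeds that produce its view. We call the resulting intersection kernel the *constraint kernel* of the system.

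**PROPOSITION 7.** *The constraint kernel does not depend on $b$. Its value on two objects is computable in polynomial time from these objects, their constraints, and $1^\ell$.*

PROOF. The value is $|\Omega|$ times the probability of the two views. Some two-element set $S$ contains the parties of both cells. Neither cell sees any share $r_{v,S}$, so the shares that they do see are independent and uniform.

Condition on all shares. Pads of different constraints are independent. Within one constraint, take a set of one or two parties, and any values of their pads that satisfy their equations. The remaining equations form a system on the complete graph of the other parties. Its right-hand sides sum to $Q_C(b)=0$. All these choices therefore have the same number of extensions.

Thus the two views can be generated by choosing their shares uniformly, and then their pads uniformly subject to their own equations. This experiment has constant size and does not involve $b$. □

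Although the kernel values hide the assignment, a single nonnegative feature reveals a nearly satisfying one. Fix the absolute constant $\varepsilon=\gamma/(1944M^4)$, with $\gamma$ as in (F3).

**PROPOSITION 8.** *Let $\psi$ be a nonnegative $\varepsilon$-accurate feature map for a constraint kernel. There are assignments $b^i$, one for each feature, and a probability distribution $\pi$ on the features such that*

*(i) for every constraint $C$, the assignment $b^i$ violates $C$ with $\pi$-probability at most $\gamma/3$;*

*(ii) each bit $b^i_v$ is obtained by comparing the values of $\psi_i$ on the constantly many objects of the home constraint of $v$;*

*(iii) $\pi$ is obtained from the feature vectors of constantly many objects.*

PROOF. Divide $\psi$ by $\sqrt{|\Omega|}$. Its inner products are then within $\varepsilon$ of the joint probabilities of the views. For a cell $c$, let $g_c=\sum_\alpha\psi(c,\alpha)$, where $\alpha$ ranges over its views. For all cells $c,c'$,

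$$|\langle g_c,g_{c'}\rangle-1|\le M^2\varepsilon,\qquad\text{and hence}\qquad\|g_c-g_{c'}\|^2\le4M^2\varepsilon.$$

Let $g$ be the vector $g_c$ of one fixed cell, and put $\pi(i)=g(i)^2/\|g\|^2$. Note that $\|g\|^2\ge1/2$. Feature $i$ *selects* in cell $c$ the first view $\alpha$ maximizing $\psi_i(c,\alpha)$. Read each share $r_{v,S}$ from the selected view of the first party outside $S$ in the home constraint of $v$. Let $b^i_v$ be the sum of these shares. This gives (ii) and (iii).

Call $i$ *weak* for $c$ if $g_c(i)<g(i)/2$. The probability of this event is at most $4\|g_c-g\|^2/\|g\|^2\le32M^2\varepsilon$. If $i$ is weak for neither $c$ nor $c'$, its values on the two selected views have product at least $g(i)^2/(4M^2)$.

Incompatible views have kernel value zero. The inner products of all incompatible pairs of views of $c$ and $c'$ therefore sum to at most $M^2\varepsilon$. Since every term is nonnegative, the probability of selecting incompatible views in $c$ and $c'$ is at most

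$$64M^2\varepsilon+8M^4\varepsilon\le9M^4\varepsilon.$$

For a constraint $C$, consider the 36 pairs of its cells. Consider also the at most 36 pairs formed by a cell $(C,p)$ and the cell of $p$ in the home constraint of a variable of $C$. Except with probability $72\cdot9M^4\varepsilon=\gamma/3$, all these pairs receive compatible views. The nine views of $C$ then agree with each other and with the shares defining $b^i$. Adding their equations (2) cancels every pad and gives $Q_C(b^i)=0$. □

### 5.2 Computing the Features: Objects of a Fixed Length

We can now determine exactly when tractable intersection kernels have tractable patterns. Statement (c) below allows any number of features, arbitrary weights, and a different circuit for each feature.

**THEOREM 9.** *The following are equivalent.*

*(a) NEXP ⊆ P/poly.*

*(b) Every tractable intersection kernel has exact $\{0,1\}$-valued feature circuits of polynomial size.*

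*(c) For every tractable intersection kernel there are a polynomial $s$ and nonnegative $\varepsilon$-accurate feature maps in which each feature is a positive multiple of a function with a circuit of size $s(n)$.*

PROOF. Assume (a). The circuits that compute intersection kernels form a language in NEXP. A witness is the incidence matrix of objects and patterns, which needs at most $\sum_xk(x,x)$ columns. By (F4), some such matrix has a polynomial-size circuit. This proves (b), which implies (c).

Assume (c), and let $L\in\mathrm{NEXP}$. For $a\in L$, let $\mu(a)$ be the least size of a circuit describing an assignment that violates at most a fraction $\gamma/3$ of the clauses of $\varphi_a$. For each length at which $L$ is nonempty, choose $a\in L$ maximizing $\mu(a)$. Pad the objects so that their length is an increasing polynomial in $|a|$. By Proposition 7, the constraint kernels of the chosen formulas form a tractable intersection kernel.

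Apply Proposition 8 to the feature maps given by (c). By averaging, some $b^i$ violates at most a fraction $\gamma/3$ of the clauses. Positive scaling does not affect comparisons, so $b^i$ has a polynomial-size circuit. By the choice of $a$, the function $\mu$ is polynomially bounded on all of $L$.

It follows that $L\in\mathrm{MA}$. The prover sends the circuit, and the verifier samples clauses to distinguish a violated fraction of at most $\gamma/3$ from one of at least $\gamma$. Hence NEXP = MA, and (F4) gives (a). □

Explicit graph kernel algorithms, including that of [18], list all nonzero features of an object. Against such algorithms we need no assumption.

**THEOREM 10.** *There are a polynomial-time computable intersection kernel and a constant $\tau>0$ with the following properties. The kernel has nonnegative $\varepsilon$-accurate feature maps with $O(n)$ rational features. However, no deterministic algorithm running in time $2^{O(n^\tau)}$ lists the nonzero entries of the vectors of any nonnegative rational $\varepsilon$-accurate feature map.*

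PROOF. By the time hierarchy theorem, some $L\in\mathrm{EXP}$ cannot be decided in time $O(2^r)$ on inputs of length $r$. Let $\varphi_a$ and $\varphi'_a$ be the formulas of (F3) for $L$ and its complement.

For each $r$, form one system from all these formulas with $a\in\{0,1\}^r$, on disjoint sets of variables. For each $a$, introduce a new variable $b_a$. Add the literal $\neg b_a$ to every clause of $\varphi_a$, and the literal $b_a$ to every clause of $\varphi'_a$. The system is satisfiable with $b_a=[a\in L]$. By Proposition 7, its kernel is computable in polynomial time, and its objects have length $n$ polynomial in $r$.

We have $\max_zk(z,z)\ge|\Omega|/M$. By Hoeffding's inequality and a union bound over the $4^n$ pairs of objects, some $O(n)$ seeds give an $\varepsilon$-accurate map after rescaling. The scaling factor is rational if their number is a power of four.

Now suppose that a listing algorithm exists. If $b^i_a\ne[a\in L]$, then $b^i$ violates at least a fraction $\gamma$ of the extended clauses of whichever of $\varphi_a,\varphi'_a$ is unsatisfiable. By Proposition 8(i), this has probability at most $1/3$. Constantly many calls to the algorithm yield $\pi$ and all bits $b^i_a$ in its support. Their weighted majority decides $L$ in time $2^{O(n^\tau)}$, a contradiction for small $\tau$. □

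### 5.3 Kernels with Three Patterns per Object

A graph kernel also compares objects of different sizes in one feature space. We therefore finish with a single kernel on $\{0,1\}^*$. A feature map is *computable* if an algorithm approximates $\psi_i(x)$ to any requested precision, given $x$ and $i\in\mathbb N$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

Every computable integer-valued kernel has a computable exact feature map, by Gram–Schmidt orthogonalization. We show that such a map may have to give up both nonnegativity and sparsity.

**THEOREM 11.** *There is a polynomial-time computable intersection kernel on $\{0,1\}^*$, with at most three patterns per object, such that*

*(i) no computable nonnegative feature map is $1/600$-accurate;*

*(ii) for no $s$ is there a computable exact real feature map whose vectors are all $s$-sparse.*

PROOF. For $N\ge7$ and $\sigma=\pm1$, let $B_\sigma$ be the circulant matrix whose row $j$ is the indicator of $\{j,j+\sigma,j+3\sigma\}\subseteq\mathbb Z_N$. Write $B=B_+$. Then $B_-=B^\top$ and $BB^\top=B^\top B$, so the two orientations have the same intersection numbers.

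The matrix $B$ is invertible, because $p(z)=1+z+z^3$ has no root on the unit circle. Indeed, such a root would satisfy $|1+z|=1$, hence $z^3=1$ and $p(z)=2+z\ne0$. Put $U=B^\top B^{-1}$.

*The kernel.* For each program $e$, each $s\ge0$, and each $N\ge7$, create a block $\beta=(e,s,N)$ with objects $x_{\beta,j}$ for $j\in\mathbb Z_N$. Regard $e$ as a program for a feature map. Let $\Psi$ have the rows $\psi(x_{\beta,j})$, and put $Y_\sigma=B_\sigma^{-1}\Psi$.

The *search* for $\beta$ runs $e$ on these objects, for more and more features and with increasing precision. It stops and returns $\sigma$ as soon as the approximations certify that some row of $Y_\sigma$

- has a negative part of norm greater than $1/5$, in the case $s=0$;
- has more than $s$ nonzero entries, in the case $s\ge1$.

If $e$ computes a feature map and the relevant condition holds, finitely many approximations certify it. Set $\sigma=+1$ if the search never stops, and define

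$$\Phi(x_{\beta,j})=\{\beta\}\times\{j,\ j+\sigma,\ j+3\sigma\}.$$

There are further objects $y_{\beta,a,t}$, with $a\in\mathbb Z_N$ and $t$ written in unary. Put $\Phi(y_{\beta,a,t})=\{(\beta,a)\}$ if the search stops after exactly $t$ steps. All other pattern sets are empty.

Kernel values between $x$-objects do not depend on $\sigma$. Values involving $y_{\beta,a,t}$ are found by simulating $t$ steps of the search. The kernel is thus computable in polynomial time. If the search stops after $t$ steps, the indicator vectors of the pattern sets satisfy

$$\mathbf 1_{\Phi(y_{\beta,a,t})}=\sum_j(B_\sigma^{-1})_{aj}\,\mathbf 1_{\Phi(x_{\beta,j})}.\tag{3}$$

*Proof of (i).* Suppose that $e$ computes a nonnegative map whose inner products have error at most $3/600=1/200$. Take $\beta=(e,0,7)$. Here $B$ is the incidence matrix of the Fano plane, and $B^{-1}=B^\top/2-J/6$, where $J$ is the all-ones matrix. The rows of $B_\pm^{-1}$ have $\ell_1$-norm $5/3$. The matrix $U=((B^\top)^2-J)/2$ has an entry $-1/2$, since $p(z)^2$ has no term $z^5$.

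For an exact map we would have

$$Y_\sigma Y_\sigma^\top=I,\qquad Y_+Y_-^\top=U.\tag{4}$$

For the given map, these identities hold entrywise up to $(5/3)^2/200=1/72$. Hence some rows $u$ of $Y_+$ and $v$ of $Y_-$ have norms below $1.01$ and inner product below $-0.48$. If both negative parts had norm at most $1/5$, the inner product would be at least $-2\cdot1.01/5>-0.41$.

The search therefore stops, say with row $a$ of $Y_\sigma$. By (3), the squared distance of this row from $\psi(y_{\beta,a,t})$ is at most $(1+5/3)^2/200<1/25$. But its distance from every nonnegative vector exceeds $1/5$, a contradiction.

*Proof of (ii).* We need two observations.

First, the number of pairwise orthogonal $s$-sparse vectors that are nonzero in a common coordinate is bounded by some $g(s)$. To see this, let their supports all contain a set $Z$ of size $j\ge1$. Take a maximal subfamily whose supports are disjoint outside $Z$. The restrictions of its members to $Z$ are nonzero and orthogonal, so it has at most $s$ members. Every other vector uses one of their at most $s^2$ coordinates outside $Z$. The largest possible family sizes $n_j$ thus satisfy $n_j\le s+s^2n_{j+1}$ and $n_{s+1}=0$.

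Second, each column of $U$ has at least $\lfloor(N-4)/3\rfloor$ nonzero entries. These entries are the coefficients of a polynomial $q$ with

$$q(z)p(z)\equiv p(z^{-1})\pmod{z^N-1}.$$

Suppose that $q_a=q_{a+1}=q_{a+2}=0$ for some $1\le a\le N-6$. Write $q$ with exponents in $[a+3-N,a-1]$. Both sides then have their exponents among the $N$ consecutive integers in $[a+3-N,a+2]$, so the congruence is an identity of Laurent polynomials. Comparing highest and lowest exponents shows that $q$ is a monomial. This is impossible, since $\{0,1,3\}$ is not a translate of $\{0,-1,-3\}$. The observation follows by taking disjoint triples of coefficients.

Now suppose that $e$ computes an exact map with $s$-sparse vectors, where $s\ge1$. Choose $N$ with $\lfloor(N-4)/3\rfloor>s\,g(s)$, and take $\beta=(e,s,N)$. By (4), each row of $Y_-$ has nonzero inner product with more than $s\,g(s)$ of the pairwise orthogonal rows of $Y_+$. By the first observation, the rows of $Y_+$ and $Y_-$ cannot all be $s$-sparse.

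The search therefore stops with a row $a$ of some $Y_\sigma$ that is not $s$-sparse. By (3) and exactness, this row equals $\psi(y_{\beta,a,t})$, a contradiction. □

## 6. CONCLUSION AND FUTURE WORK

We have answered the question of Horváth, Gärtner, and Wrobel in the negative, in a form that does not depend on the choice of features. An efficiently computable kernel can have only intractable real feature maps, unless CH = PSPACE. Unconditionally, it can have only uncomputable pattern representations. The hardness proofs for subgraph and cyclic pattern kernels thus rest on a special property of those kernels, namely that a feature can be isolated by comparison with suitable objects.

Our kernels were designed for the proofs, and we do not know whether any kernel in practical use behaves in the same way. For real features, three questions remain. The kernel of Theorem 3 needs a parameter, which can be drawn at random, and we do not know how to remove it. Its lower bound concerns representations with exponentially small relative error, so constant error is open. Finally, Theorem 6 treats the kernel as a black box. It would be interesting to prove the hardness of individual real features for a tractable kernel under a standard assumption.
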